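# The Communication Complexity of Serverless Multi-Party AUPRC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-party collaborative learning trains one model on data held by several nodes. When the data are imbalanced, the quantity to maximize is the area under the precision–recall curve (AUPRC). Existing multi-party methods guarantee a stationary point of a smooth surrogate. They do not tell us how much communication is needed to come within $\epsilon$ of the best AUPRC itself. Even for accuracy, the known bounds for a fixed number of nodes leave a gap between $1/\epsilon$ and roughly $1/\epsilon^2$.

We prove that, for linear models with $p$ features and an even number $N$ of nodes, every protocol needs $\tilde\Omega(p\,\epsilon^{-2+4/(N+2)})$ bits. The bound allows randomization, unlimited interaction, unlimited local computation and an arbitrary output model. It also holds for accuracy and AUROC. We then give a serverless algorithm that maximizes the pooled AUPRC globally, at a cost that depends only logarithmically on class imbalance. For sparse linear models on any connected bounded-degree network with $N\ge\log_2(1/\epsilon)$ nodes, the two results match: the busiest node sends $\tilde\Theta(p/\epsilon^2)$ bits.

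## 1 Introduction

Distributed and federated learning aim to obtain the benefit of pooled data without the cost of pooling it. Serverless methods also remove the central node, which reduces the traffic at the busiest point of the network [16]. In many applications positive examples are rare, and AUPRC is a more informative measure than accuracy [7].

Wu, Hu, Pei and Huang [22] asked whether AUPRC can be maximized directly in this setting with a guarantee. Their algorithms, SLATE and SLATE-M, find a stationary point of an average of local surrogate objectives. Such a guarantee does not compare the AUPRC of the output with that of the best model.

There is a simple benchmark for the latter task. On balanced data, the nodes can publish a sample of about $p/\epsilon^2$ examples and train on it. Interaction sometimes beats sampling by a wide margin. Separable data can be learned with communication logarithmic in $1/\epsilon$ [1, 6], and pairwise statistics can be estimated with communication linear in $1/\epsilon$ [10]. This leads to the question: **Can a few parties reach a near-optimal AUPRC with substantially less communication than it takes to send a training sample?**

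There are three difficulties. The first is that the output may be any model. If a hard communication problem is encoded in the labels in the usual way, its irrelevant coordinates leave a strong signal in the pooled data. An ensemble can collect that signal and beat the best linear model without solving the encoded problem.

The second is that removing this signal requires the local datasets to cancel almost exactly. Exact cancellation helps the nodes, because it can be checked by hashing. Noise defeats hashing, but it brings back a signal that can be learned.

The third concerns upper bounds. With positive rate $\pi$, a uniform sample contains only one positive in every $1/\pi$ examples.

We overcome these difficulties and show that, in the worst case, the answer to the question is no. The contributions are as follows.

- We prove a lower bound of $\tilde\Omega(p\,\epsilon^{-2J/(J+1)})$ bits for $2J$ nodes (Theorem 1). The exponent is $4/3$ for four nodes and $3/2$ for six, and it tends to $2$. To our knowledge, this is the first bound superlinear in $1/\epsilon$ for a fixed number of nodes that allows both randomization and arbitrary outputs.
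- The proof introduces a *ladder* of cancelling datasets (Lemma 1). A tiny amount of noise at its lowest level masks a much larger signal at its highest level.
- We give the algorithm SIEVE, which approximately dominates the entire precision–recall curve of every model in the class (Theorem 2). It needs no smoothness and no similarity between local datasets. It matches the lower bound up to logarithmic factors once $N\ge\log_2(1/\epsilon)$ (Corollary 2).

## 2 Related Work

### 2.1 AUPRC Maximization

Qi et al. [19] treated a surrogate of average precision as a compositional optimization problem. Multi-party methods were given in [11, 22]. Better stationarity rates for the underlying conditional stochastic problem appear in [12, 13]. Xu and Cormode [23] compute the precision–recall curve of a fixed model from federated data.

On a single machine, omniprediction gives one predictor that competes with a class at all misclassification costs [9, 18]. The last stage of SIEVE uses the idea of Gibbs and Tibshirani [9] of merging cost-sensitive classifiers by resolving their disagreements.

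### 2.2 Communication in Multi-Party Learning

The closest earlier work is that of Kane, Livni, Moran and Yehudayoff [15]. For two-party agnostic classification, they prove a lower bound of $\tilde\Omega(1/\epsilon)$ transmitted examples. For fixed VC dimension $v$, they give an upper bound of $\tilde O_v(\epsilon^{-2+2/(v+1)})$ and leave its tightness open.

Much less communication suffices if the error may be a constant multiple of the optimum [1, 5], or if the best model makes few mistakes [8]. Braverman et al. [3] prove lower bounds for parameter estimation from independent samples on many machines. A recent preprint [24] studies a spatial notion of communication cost for agnostic halfspace learning.

### 2.3 Lower-Bound Techniques

We use information complexity [4] and the Hellinger method of Bar-Yossef, Jayram, Kumar and Sivakumar [2]. A ladder with one level is essentially the gap-$\ell_\infty$ problem of [2, 21]. The new step passes insensitivity from one level to the next by bounding what the lower nodes learn about the upper levels. The use of many scales was suggested by the quasi-linear maps of Kalton and Peck [14], and the nested uncertainty resembles Rubinstein's electronic mail game [20]. No result from these last two works is needed.

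## 3 Preliminary

### 3.1 Serverless Multi-Party Collaborative Learning

**Notations.** We identify a set with its indicator function. For a measure $\mu$, we write $\mu(f)=\sum_z\mu(z)f(z)$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $1/\epsilon$, the model dimension and the number of examples.

There are $N$ nodes on a connected graph. Node $n$ holds a finite, possibly empty, multiset $\mathcal D_n$ of labeled examples with features in a known set $\mathcal Z$. The nodes share a random seed.

In a *protocol*, the sender and receivers of each bit are determined by the seed and the earlier bits. The bit itself depends on the seed, the sender's data and the bits the sender has seen. The output is determined by the seed and the transcript. The *load* is the largest number of bits sent by one node, in the worst case. Our lower bound holds even if every bit is heard by all nodes and charged only once.

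### 3.2 AUPRC

Suppose the pooled data contain $n_+\ge1$ positives. For $A\subseteq\mathcal Z$, let $P(A)$ and $Q(A)$ be the numbers of positives and negatives in $A$, each divided by $n_+$.

A *scorer* is a function $s:\mathcal Z\to\mathbb R$. Its superlevel sets, including $\emptyset$ and $\mathcal Z$, give points $(P(A),Q(A))$. Join consecutive points by segments, which is the standard treatment of ties [7]. Let $\phi_s(r)$ be the least $\phi$ such that $(r,\phi)$ lies on this curve. Then
$$
\operatorname{prec}_s(r)=\frac{r}{r+\phi_s(r)},\qquad
\operatorname{AUPRC}(s)=\int_0^1\operatorname{prec}_s(r)\,dr .
$$

**Definition 1.** A protocol is *$\epsilon$-optimal* for a class $\mathcal S$ if, on every input and with probability at least $2/3$, its output $\hat s$ satisfies
$$
\operatorname{AUPRC}(\hat s)\ge\sup_{s\in\mathcal S}\operatorname{AUPRC}(s)-\epsilon .
$$
The output need not belong to $\mathcal S$. The definition for AUROC is the same. For accuracy, the output is a set, and it is compared with the superlevel sets of the scorers in $\mathcal S$.

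Let $\mathcal H$ be the family of all these superlevel sets. For a cost $\lambda>0$, put
$$
v_\lambda(f)=P(f)-\lambda Q(f),\qquad \mathrm{OPT}_\lambda=\max_{h\in\mathcal H}v_\lambda(h).
$$

## 4 Algorithms

### 4.1 Communication Primitives

Fix a spanning tree. A *count* computes $P(f)$ and $Q(f)$ for a commonly known function $f$, by summing up the tree and broadcasting the result. A *draw* selects a positive or a negative example with probability proportional to $f$. It descends the tree using the subtree totals from a count, and then broadcasts the selected example.

### 4.2 Serverless Filtering and Curve Merging (SIEVE)

For each range of costs, SIEVE first finds regions that contain few negatives and retain almost all the value of every $h\in\mathcal H$. It does so with a multiplicative update in the style of Winnow [17]. It then samples inside those regions to choose a classifier for each cost. Finally, it makes these classifiers nested.

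**Algorithm 1: SIEVE.** The inputs are $\gamma=2^{-g}\le1/16$ and $\delta\in(0,1)$. With $|\mathcal H|\le2^d$, put $d'=d+\ln(1/\delta)$ and $T=\lceil44d'/\gamma\rceil$.

1. For each $\lambda_0\in\{2^{-2g},2^{-2g+1},\dots,2^g\}$, perform Steps 2 and 3.
2. **Filter.** Set $w_1(h)=1$ for all $h\in\mathcal H$. For $t=1,\dots,T$:
   - Let $\bar h_t$ be the $w_t$-weighted average of $\mathcal H$, and let $Z_{t,i}=\{2^{-i-1}<\bar h_t\le2^{-i}\}$.
   - Let $i_t$ be the least $i\in\{0,\dots,g-1\}$ with $\lambda_0Q(Z_{t,i})>20$, or $g$ if there is none. Put $R_t=\{\bar h_t>2^{-i_t}\}$.
   - Draw a uniform positive $z^+$. Put $X_t(h)=\mathbf 1\{z^+\in h\setminus R_t\}$.
   - If $i_t<g$, draw a uniform negative $z^-$ from $Z_{t,i_t}$ and put $Y_t(h)=h(z^-)$. Otherwise put $Y_t(h)=0$.
   - Set $w_{t+1}(h)=w_t(h)\bigl(1+X_t(h)/4-Y_t(h)/2\bigr)$.
3. **Select.** Put $\bar R=T^{-1}\sum_tR_t$. Draw $O(g^2d'/\gamma^2)$ examples of each label with probability proportional to $\bar R$, skipping a label of total weight zero. For each $\lambda=\lambda_0(1+j\gamma)$ with $0\le j<1/\gamma$:
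   - Let $h_\lambda\in\mathcal H$ maximize the sample estimate of $v_\lambda(\bar Rh)$.
   - Count the $T$ sets $h_\lambda\cap R_t$. Let $B_\lambda$ be the one with the largest $v_\lambda$.
4. **Merge.** Process all costs $\lambda$ in increasing order, starting from $B=B_\lambda$. For each earlier cost $\lambda'$, in increasing order:
   - If $v_{\lambda'}(B\setminus S_{\lambda'})\ge0$, replace $S_{\lambda'}$ by $S_{\lambda'}\cup B$.
   - Otherwise replace $B$ by $B\cap S_{\lambda'}$.

   Then set $S_\lambda=B$.
5. **Output** $\hat s=\sum_\lambda S_\lambda$.

## 5 Theoretical Analysis

### 5.1 Assumptions

The upper bound uses one assumption.

**Assumption 1.** $|\mathcal Z|\le2^\ell$ and $|\mathcal H|\le2^d$, with $\ell,d\ge1$.

Thus a feature vector takes $\ell$ bits. For the linear scorers $z\mapsto\langle\mathbf x,z\rangle$ with $\mathbf x\in\mathbb R^p$, Sauer's lemma allows $d=(p+1)(\ell+1)$. We call the features *sparse* if they lie in $\{0,\pm1\}^p$ and have at most $7\log_2(1/\epsilon)$ nonzero entries. In that case $\ell$ is polylogarithmic.

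### 5.2 The Ladder Distribution

Fix integers $J\ge1$ and $L\ge2$, and a number $q\in(0,1/2]$. Put
$$
\rho_j=L^{-2(j-1)},\qquad
\nu=\tfrac12\operatorname{Unif}\{0,L\}+\tfrac12\operatorname{Unif}\{0,1,\dots,L\}.
$$
The $2J$ nodes are named $(j,+)$ and $(j,-)$ for $1\le j\le J$. One *coordinate* is generated as follows, with all draws independent given the depth.

- Draw a *depth* $t\in\{1,\dots,J\}$ with $\Pr(t\ge j)=\rho_j$.
- For $1\le j\le t$, draw a *digit* $D_j\sim\nu$. If $t=J$, replace $D_J$ by the symbol $\star$ with probability $q$.
- For $0\le j\le\min(t,J-1)$, draw a *mask* $V_j=(V_j^+,V_j^-)$ uniformly from $\{0,1\}^2$.

All other digits and masks, including $V_J$, are zero. Put $D_j^+=D_j^-=D_j$, except that $\star$ means $(D_J^+,D_J^-)=(L,0)$. Node $(j,\pm)$ receives
$$
\xi_{(j,\pm)}=\pm L^{j-1}\bigl(D_j^\pm+LV_j^\pm-V_{j-1}^\pm\bigr). \tag{1}
$$
The masks telescope, so
$$
\sum_n\xi_n=L^J\,\mathbf 1\{D_J=\star\}+V_0^--V_0^+ . \tag{2}
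$$

**Lemma 1 (Ladder).** Give the nodes $m$ independent coordinates, indexed by $i$. Let $\Pi$ be the transcript of a deterministic protocol that sends at most $C$ bits. Then
$$
\frac1m\sum_{i=1}^m
\operatorname{TV}\Bigl(\mathcal L(\Pi\mid D_{J,i}=\star),\ \mathcal L(\Pi\mid t_i=J,\ D_{J,i}=0)\Bigr)
\le75\,JL^J\sqrt{C/m},
$$
where $\mathcal L$ denotes the law of a random variable.

The two sides of the ladder hold the same number in base $L$, with random carries. Raising a digit by one has the same effect as moving the digit below it through its whole range. The nodes below do not know which coordinates have a higher digit, so they cannot concentrate their messages on those coordinates. Appendix B.1 turns this into a recursion.

### 5.3 Communication Lower Bound

**Theorem 1.** There are absolute constants $c,\epsilon_0>0$ for which the following holds. Let $0<\epsilon\le\epsilon_0$ and $\beta=\log_2(1/\epsilon)$. Let $p\ge\beta^3$, $1\le J\le\beta$ and $N\ge2J$. Suppose a protocol is $\epsilon$-optimal for linear scorers on sparse features in dimension $p$. Then any $2J$ prescribed nodes together send, in the worst case, at least
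$$
\frac{c\,p}{\beta^{11}}\;\epsilon^{-\frac{2J}{J+1}}
$$
bits. This holds for AUPRC, AUROC and accuracy, already on inputs with $\operatorname{poly}(p/\epsilon)$ examples.

**Corollary 1.** For no $\eta>0$ is there a family of $\epsilon$-optimal protocols, one for each $N$, with communication $O_N(\operatorname{poly}(p)\,\epsilon^{-2+\eta})$ on these inputs.

*Proof.* Fix $J>2/\eta$, take $N=2J$ and $p=\lceil\beta^3\rceil$, and let $\epsilon\to0$. ∎

**Remark 1.** The hard inputs are balanced, but the AUPRC bound persists under arbitrarily strong imbalance. Add one feature and place any number of negatives at its unit vector. This cannot increase the AUPRC of any scorer, and a linear scorer can rank the new examples last.

**Remark 2.** If only one prescribed node has to learn the model, give that node no data. Its output is then determined by the seed and the transcript, so the bound holds with one additional node.

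### 5.4 Analysis of SIEVE

**Theorem 2.** Suppose Assumption 1 holds, and take $\delta=1/(12(3g+1))$. With probability at least $2/3$, the output of SIEVE satisfies
$$
\operatorname{prec}_{\hat s}(r)\ge\operatorname{prec}_s(r+5\gamma)-\gamma-\frac{5\gamma}{r+5\gamma} \tag{3}
$$
for all $s\in\mathcal S$ and $0<r\le1-5\gamma$. Consequently, it is $\epsilon$-optimal for AUPRC when $5\gamma\ln(1/\gamma)\le\epsilon$. For the largest such $\gamma$, each link of the spanning tree carries $\tilde O(\ell d/\epsilon^2)$ bits.

**Corollary 2.** Let $\epsilon\le\epsilon_0$, $p\ge\log_2^3(1/\epsilon)$ and $N\ge\log_2(1/\epsilon)$. On every connected network of bounded degree, the optimal load of AUPRC maximization for linear scorers on sparse features is
$$
\tilde\Theta(p/\epsilon^2).
$$

*Proof.* Theorem 2 gives the upper bound. For the lower bound, take $J=\lfloor\beta/2\rfloor$, so that $\epsilon^{2/(J+1)}\ge1/16$. One of the $2J\le\beta$ nodes sends at least a $1/\beta$ share of the bits required by Theorem 1. ∎

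**Remark 3.** Corollary 2 covers the ring used in [22]. Its lower bound holds on every network, with or without a server, and so applies to every compression or local-update scheme that achieves Definition 1.

## 6 Conclusion

We determined, up to logarithmic factors, the communication needed to maximize the pooled AUPRC of sparse linear models once there are logarithmically many nodes. In the worst case it equals the cost of sending a balanced training sample, and class imbalance adds only logarithmic factors. A constant number of nodes already forces an exponent arbitrarily close to $2$, also for ordinary agnostic classification.

Two limitations remain. We do not determine the exact exponent for each fixed $N$. Also, SIEVE is a bound on communication only: it enumerates $\mathcal H$, transmits examples and may output a model outside $\mathcal S$.

## References

1. M.-F. Balcan, A. Blum, S. Fine, Y. Mansour. Distributed learning, communication complexity and privacy. COLT, 2012.
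2. Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.
3. M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
4. A. Chakrabarti, Y. Shi, A. Wirth, A. Yao. Informational complexity and the direct sum problem for simultaneous message complexity. FOCS, 2001.
5. S.-T. Chen, M.-F. Balcan, D. H. Chau. Communication efficient distributed agnostic boosting. AISTATS, 2016.
6. H. Daumé III, J. Phillips, A. Saha, S. Venkatasubramanian. Efficient protocols for distributed classification and optimization. ALT, 2012.
7. J. Davis, M. Goadrich. The relationship between precision-recall and ROC curves. ICML, 2006.
8. Y. Filmus, I. Mehalel, S. Moran. A resilient distributed boosting algorithm. ICML, 2022.
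9. I. Gibbs, R. J. Tibshirani. Sample-efficient omniprediction for proper losses. arXiv:2510.12769.
10. P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015.
11. Z. Guo, R. Jin, J. Luo, T. Yang. FeDXL: Provable federated learning for deep X-risk optimization. ICML, 2023.
12. L. He, S. P. Kasiviswanathan. Debiasing conditional stochastic optimization. NeurIPS, 2023.
13. Y. Hu, X. Chen, N. He. On the bias-variance-cost tradeoff of stochastic optimization. NeurIPS, 2021.
14. N. J. Kalton, N. T. Peck. Twisted sums of sequence spaces and the three space problem. *Trans. Amer. Math. Soc.*, 1979.
15. D. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. COLT, 2019.
16. X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, J. Liu. Can decentralized algorithms outperform centralized algorithms? NeurIPS, 2017.
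17. N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
18. P. Okoroafor, R. Kleinberg, M. P. Kim. Near-optimal algorithms for omniprediction. 2025.
19. Q. Qi, Y. Luo, Z. Xu, S. Ji, T. Yang. Stochastic optimization of areas under precision-recall curves with provable convergence. NeurIPS, 2021.
20. A. Rubinstein. The electronic mail game. *American Economic Review*, 1989.
21. M. Saks, X. Sun. Space lower bounds for distance approximation in the data stream model. STOC, 2002.
22. X. Wu, Z. Hu, J. Pei, H. Huang. Serverless federated AUPRC optimization for multi-party collaborative imbalanced data mining. KDD, 2023.
23. X. Xu, G. Cormode. Federated computation of ROC and PR curves. arXiv:2510.04979.
24. Spatial communication complexity of agnostic halfspace learning. arXiv:2612.31662.

## A Supplementary Material

### A.1 Basic Lemmas

For distributions on a finite set, let $\mathsf h(\mathsf P,\mathsf Q)=\|\sqrt{\mathsf P}-\sqrt{\mathsf Q}\|_2$. We use the standard facts that $\mathsf h$ is a metric, that $\mathsf h^2$ is jointly convex, and that $\operatorname{TV}^2\le\mathsf h^2\le\operatorname{KL}$. Information is measured in nats.

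**Lemma 2.**

(a) If $0\le\psi\le1$, then $\sqrt{\mathbb E_{\mathsf P}\psi}\le\sqrt{\mathbb E_{\mathsf Q}\psi}+\mathsf h(\mathsf P,\mathsf Q)$.

(b) $\mathsf h^2(\mathsf P,\mathsf Q)=\mathbb E_{\mathsf P}(1-\sqrt{\mathsf Q/\mathsf P})_+^2+\mathbb E_{\mathsf Q}(1-\sqrt{\mathsf P/\mathsf Q})_+^2$.

(c) (Pythagorean lemma [2].) Let $f_x,g_y\ge0$, and suppose $\mathsf P_{xy}=f_xg_y$ is a distribution for all $x,y\in\{0,1\}$. Then $\mathsf h^2(\mathsf P_{10},\mathsf P_{00})\le2\mathsf h^2(\mathsf P_{11},\mathsf P_{00})$.

*Proof.* Part (a) is the triangle inequality for the vectors $\sqrt{\psi\mathsf P}$ and $\sqrt{\psi\mathsf Q}$. For (b), split the sum defining $\mathsf h^2$ by the sign of $\mathsf P-\mathsf Q$. For (c), sum the inequality $\sqrt{f_0f_1}(g_0+g_1)\ge2\sqrt{f_0f_1g_0g_1}$. This gives
$$
\mathsf h^2(\mathsf P_{10},\mathsf P_{00})+\mathsf h^2(\mathsf P_{11},\mathsf P_{01})\le2\mathsf h^2(\mathsf P_{11},\mathsf P_{00}).\qquad∎
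$$

**Lemma 3.** Let $\Pi$ be the transcript of a deterministic protocol that sends at most $C$ bits.

(a) For each $\tau$, the indicator $\mathbf 1\{\Pi=\tau\}$ is a product of one indicator function of each node's input.

(b) If $Y_1,\dots,Y_m$ are independent given $\Lambda$, then $\sum_iI(Y_i;\Pi\mid\Lambda)\le C$.

*Proof.* The transcript equals $\tau$ exactly when each node's input is consistent with the bits that $\tau$ assigns to it. This gives (a). For (b), independence and the chain rule give $\sum_iI(Y_i;\Pi\mid\Lambda)\le I(Y_1,\dots,Y_m;\Pi\mid\Lambda)\le H(\Pi)\le C$. ∎

## B Proof of the Lower Bound

### B.1 Proof of the Ladder Lemma

Define the following collections, each taken over all $m$ coordinates:
$$
\Omega_j=(t,\ D_1,\dots,D_J,\ V_j,\dots,V_J),\qquad
\Lambda_j=(\min(t,j),\ D_1,\dots,D_j,\ V_j).
$$
Let $\mathsf P_j=\mathcal L(\Pi\mid\Omega_j)$. This law averages over the masks $V_0,\dots,V_{j-1}$, whose distribution does not depend on the digits.

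For a coordinate $i$, put $Y_{j,i}=(\mathbf 1\{t_i\ge j\},D_{j,i})$ and
$$
I_{j,i}=I(V_{j-1,i};\Pi\mid\Omega_j),\qquad
I'_{j,i}=I(Y_{j,i};\Pi\mid\Lambda_{j-1})\quad(j\ge2),
$$
with $I'_{1,i}=0$. The coordinates remain independent under each conditioning. Lemma 3(b) therefore gives
$$
\sum_iI_{j,i}\le C,\qquad\sum_iI'_{j,i}\le C. \tag{4}
$$

Fix $i$. A superscript on $\mathsf P_j$ means that the indicated variables of coordinate $i$ are set to the given values. Define
$$
\Delta_j(\mathsf P,\mathsf P')=\bigl(\mathbb E[\mathsf h^2(\mathsf P,\mathsf P')\mid t_i\ge j]\bigr)^{1/2},
$$
$$
\delta_j(a,a')=\Delta_j\bigl(\mathsf P_j^{D_j=a},\mathsf P_j^{D_j=a'}\bigr),\qquad
\sigma_{j,i}=\sum_{a=0}^{L-1}\delta_j(a,a+1),
$$
with $\sigma_{0,i}=0$. Both $\Delta_j$ and $\delta_j$ satisfy the triangle inequality. We will prove the recursion
$$
\sigma_{j,i}\le L\,\sigma_{j-1,i}+25L^j\Bigl(\sqrt{I_{j,i}}+\sqrt{I'_{j,i}}\Bigr). \tag{5}
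$$

Suppose first that $j\ge2$. For $a,b\in\{0,\dots,L\}$, write $\mathsf P^{a,b}$ for $\mathsf P_j^{D_j=a,\,D_{j-1}=b}$. Write $\mathsf P^{a,b,v}$ for the same law conditioned further on $V_{j-1,i}=v$.

**Step 1: a carry is almost invisible.** By (1), the two assignments
$$
(D_j,D_{j-1},V_{j-1})=(a,L,(0,0))\quad\text{and}\quad(a+1,0,(1,1))
$$
give every node the same input. Hence $\mathsf P^{a,L,(0,0)}=\mathsf P^{a+1,0,(1,1)}$. Put
$$
\mu(a)=\max_{b\in\{0,L\},\ v}\Delta_j(\mathsf P^{a,b,v},\mathsf P^{a,b}).
$$
Then
$$
\Delta_j(\mathsf P^{a,L},\mathsf P^{a+1,0})\le\mu(a)+\mu(a+1). \tag{6}
$$
For $b\in\{0,L\}$, the event $\{t_i\ge j,\ D_{j,i}=a,\ D_{j-1,i}=b,\ V_{j-1,i}=v\}$ has probability at least $\rho_j\cdot\frac{\nu(a)}2\cdot\frac14\cdot\frac14$. Writing $I_{j,i}$ as an expected KL divergence and using $\mathsf h^2\le\operatorname{KL}$, we obtain
$$
\sum_a\nu(a)\mu(a)^2\le32\,I_{j,i}/\rho_j. \tag{7}
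$$

**Step 2: a higher digit barely changes the sensitivity to a lower digit.** Consider the events
$$
E=\{t_i\ge j-1\},\qquad E_a=\{t_i\ge j,\ D_{j,i}=a\},
$$
and define
$$
\eta(a,b)=\mathsf h\Bigl(\mathcal L(\Lambda_{j-1},\Pi\mid E_a,\ D_{j-1,i}=b),\ \mathcal L(\Lambda_{j-1},\Pi\mid E,\ D_{j-1,i}=b)\Bigr).
$$
Given $E$, the variable $Y_{j,i}$ is independent of $\Lambda_{j-1}$. The two laws thus have the same $\Lambda_{j-1}$-marginal. Moreover, $E$ and $D_{j-1,i}$ are determined by $\Lambda_{j-1}$. The KL divergence between the two laws is therefore the average, over this marginal, of
$$
\operatorname{KL}\bigl(\mathcal L(\Pi\mid\Lambda_{j-1},Y_{j,i}=(1,a))\ \big\|\ \mathcal L(\Pi\mid\Lambda_{j-1})\bigr).
$$
Since $\Pr(E_a,\ D_{j-1,i}=b)\ge\rho_j\nu(a)\nu(b)/2$, it follows that
$$
\sum_{a,b}\nu(a)\nu(b)\eta(a,b)^2\le2I'_{j,i}/\rho_j. \tag{8}
$$

We claim that
$$
\Delta_j(\mathsf P^{a,b},\mathsf P^{a,b'})\le\delta_{j-1}(b,b')+\eta(a,b)+\eta(a,b'). \tag{9}
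$$
For $F\in\{E,E_a\}$, put
$$
G(F)=\mathbb E\Bigl[\mathsf h^2\bigl(\mathsf P_{j-1}^{D_{j-1}=b},\mathsf P_{j-1}^{D_{j-1}=b'}\bigr)\Bigm|F\Bigr].
$$
By definition, $G(E)=\delta_{j-1}(b,b')^2$. The law $\mathsf P_j$ is the average of $\mathsf P_{j-1}$ over $V_{j-1}$, so convexity gives $\Delta_j(\mathsf P^{a,b},\mathsf P^{a,b'})^2\le G(E_a)$.

To compare $G(E_a)$ with $G(E)$, split the nodes between levels $j-1$ and $j$. The inputs at levels $j$ and above are determined by $\Omega_{j-1}$ and do not involve $D_{j-1}$. Given $\Omega_{j-1}$, the joint law of the inputs below level $j$ depends only on $\Lambda_{j-1}$. Lemma 3(a) yields
$$
\mathsf P_{j-1}(\tau)=W(\tau,\Lambda_{j-1})\,O(\tau,\Omega_{j-1}),
$$
where $O$ does not depend on $D_{j-1}$. Define
$$
\psi_b(\Lambda_{j-1},\tau)=\left(1-\sqrt{\frac{W(\tau,\Lambda_{j-1}^{D_{j-1}=b})}{W(\tau,\Lambda_{j-1})}}\right)_+^2\in[0,1],
$$
with value zero when the denominator vanishes. The factor $O$ cancels from the likelihood ratios in Lemma 2(b). Also, under either event $F$, the digit $D_{j-1,i}$ is independent of the rest of $\Omega_{j-1}$. Hence
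$$
G(F)=\mathbb E[\psi_{b'}(\Lambda_{j-1},\Pi)\mid F,\ D_{j-1,i}=b]
+\mathbb E[\psi_b(\Lambda_{j-1},\Pi)\mid F,\ D_{j-1,i}=b'].
$$
The same two functions appear for $F=E$ and for $F=E_a$. Apply Lemma 2(a) to each term, and then the triangle inequality in $\mathbb R^2$. This gives $\sqrt{G(E_a)}\le\sqrt{G(E)}+\eta(a,b)+\eta(a,b')$, which proves (9).

**Step 3: the recursion.** Move the pair of digits along the path
$$
(a,b)\ \to\ (a,L)\ \to\ (a+1,0)\ \to\ (a+1,b).
$$
We have $\delta_{j-1}(b,L)+\delta_{j-1}(0,b)\le\sigma_{j-1,i}$. By (6) and (9),
$$
\begin{aligned}
\Delta_j(\mathsf P^{a,b},\mathsf P^{a+1,b})\le{}&\sigma_{j-1,i}+\mu(a)+\mu(a+1)\\
&+\eta(a,b)+\eta(a,L)+\eta(a+1,0)+\eta(a+1,b).
\end{aligned}
$$
The root mean square of the left side over $b\sim\nu$ is $\delta_j(a,a+1)$. Put $\bar\eta(a)^2=\sum_b\nu(b)\eta(a,b)^2$. Since $\nu(0),\nu(L)\ge1/4$, both $\eta(a,0)$ and $\eta(a,L)$ are at most $2\bar\eta(a)$. With $e(a)=\mu(a)+3\bar\eta(a)$, we get
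$$
\delta_j(a,a+1)\le\sigma_{j-1,i}+e(a)+e(a+1).
$$
Now sum over $a<L$. Use Cauchy–Schwarz with $\sum_a1/\nu(a)\le2(L+1)^2\le4.5L^2$, followed by (7) and (8):
$$
\sigma_{j,i}\le L\sigma_{j-1,i}+2\sqrt{4.5}\,L\,\rho_j^{-1/2}\Bigl(\sqrt{32I_{j,i}}+3\sqrt{2I'_{j,i}}\Bigr).
$$
Because $\rho_j^{-1/2}=L^{j-1}$, this implies (5) for $j\ge2$.

For $j=1$, the assignments $(D_1,V_0)=(a,(0,0))$ and $(a+1,(1,1))$ give identical inputs. Step 1 with the digit $b$ omitted gives $\delta_1(a,a+1)\le\mu(a)+\mu(a+1)$ together with (7). The same summation proves (5).

Averaging (5) over $i$ and using (4) and induction on $j$, we conclude that
$$
\frac1m\sum_i\sigma_{J,i}\le50JL^J\sqrt{C/m}. \tag{10}
$$

**Step 4: the star.** Given $\Omega_J$, the masks of the $+$ nodes are independent of those of the $-$ nodes. By Lemma 3(a), the law of $\Pi$ is then a function of $D^+_{J,i}$ times a function of $D^-_{J,i}$. Lemma 2(c) gives
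$$
\Delta_J\bigl(\mathsf P_J^{D_J=\star},\mathsf P_J^{D_J=0}\bigr)\le\sqrt2\,\delta_J(0,L)\le\sqrt2\,\sigma_{J,i}.
$$
By convexity, the left side bounds the total variation distance in Lemma 1. The lemma follows from (10). ∎

### B.2 Proof of Theorem 1

Throughout, $\epsilon$ is sufficiently small and all implied constants are absolute. Give no data to the other $N-2J$ nodes. Their messages are determined by the seed and the earlier bits, so we delete them from the transcript. Let $C$ bound the number of remaining bits.

**Parameters.** Put
$$
L=\lceil\epsilon^{-1/(J+1)}\rceil,\qquad M=L^J,\qquad\alpha=\beta\epsilon,\qquad\theta=2J\alpha/M .
$$
Let $K=2^{k-1}$ be the largest power of two with $100\beta K\theta^2L^2\le1$. Since $M\le2^J/\epsilon\le\epsilon^{-2}$, we have
$$
\frac{M^2}{800\beta J^2\alpha^2L^2}\le K\le\epsilon^{-6},\qquad k\le7\beta,\qquad
K\rho_J\ge\frac1{800\beta^5\epsilon^2}\ge\frac1\epsilon . \tag{11}
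$$
Use $B=\lfloor p/k\rfloor\ge p/(8\beta)\ge\beta^2/8$ blocks of $K$ ladder coordinates each. Take $q=1/(K\rho_J)\le\epsilon$, so that each coordinate is starred with probability $1/K$.

**The datasets.** A point $(l,z)\in[B]\times\{\pm1\}^k$ is the feature vector with $z$ in its $l$-th group of $k$ features and zeros elsewhere. Let $\mathsf U$ be the uniform distribution on these points.

Label the $K$ coordinates $i$ of block $l$ by the subsets $A_i\subseteq[k]$ of odd size. Let $\chi_i(l,z)=\prod_{r\in A_i}z_r$, and let $\chi_i=0$ on the other blocks. Draw independent uniform signs $\omega_i$ and reveal them to all nodes. Node $n$ forms
$$
y_n=\theta\sum_i\omega_i\,\xi_{n,i}\,\chi_i .
$$
By (2), the average of these functions over the $2J$ nodes is
$$
y=\alpha\sum_i\omega_i\Bigl(\mathbf 1\{D_{J,i}=\star\}+\frac{V_{0,i}^--V_{0,i}^+}{M}\Bigr)\chi_i . \tag{12}
$$

A value at level $j$ has magnitude at most $2L^j$ if $t\ge j$, at most $L^{j-1}$ if $t=j-1$, and is zero otherwise. Thus $\mathbb E\xi_{n,i}^2\le5L^2$. At any fixed point, $y_n$ is a sum of independent centered terms bounded by $4J\alpha$, with total variance at most $1/(20\beta)$. Bernstein's inequality gives $\Pr(|y_n|>1)\le2e^{-9\beta}\le\epsilon^8$. By Cauchy–Schwarz, $\mathbb E(|y_n|-1)_+\le\epsilon^4$.

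Let $n_0=\lceil2/\epsilon^2\rceil$. Obtain $\tilde y_n$ by clipping $y_n$ to $[-1,1]$ and rounding toward zero to a multiple of $1/n_0$. At each point, node $n$ holds $n_0(1+\tilde y_n)$ positives and $n_0(1-\tilde y_n)$ negatives. There are $\operatorname{poly}(p/\epsilon)$ examples in total.

The average $\tilde y$ of the $\tilde y_n$ is odd in $z$, so $\mathsf U(\tilde y)=0$. Therefore
$$
P=(1+\tilde y)\mathsf U,\qquad Q=(1-\tilde y)\mathsf U,\qquad
\mathbb E\,\mathsf U(|\tilde y-y|)\le\epsilon^2. \tag{13}
$$

**AUPRC as a correlation.** For a scorer $s$ and $u\in[0,1]$, let $f_u$ be the indicator of the highest-scored $\mathsf U$-mass $u$, with a constant fractional value on the tied boundary. Put $c_s(u)=\mathsf U(f_u\tilde y)$. Then $c_s(0)=c_s(1)=0$ and $|c_s'|\le1$.

At parameter $u$, the recall is $u+c_s(u)$ and the precision is $\frac12+\frac{c_s(u)}{2u}$. Hence
$$
\operatorname{AUPRC}(s)-\tfrac12=\int_0^1\frac{c_s}{2u}(1+c_s')\,du.
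$$
Integration by parts gives $\int_0^1c_sc_s'/(2u)\,du=\int_0^1c_s^2/(4u^2)\,du\ge0$. It follows that
$$
\int_0^1\frac{c_s(u)}{2u}\,du\ \le\ \operatorname{AUPRC}(s)-\tfrac12\ \le\ \int_0^1\frac{|c_s(u)|}{u}\,du. \tag{14}
$$

**A good linear scorer exists.** For a set $A$ of size $2r+1\le k$, the correlation between $\prod_{j\in A}z_j$ and $\operatorname{sign}(\sum_{j\in A}z_j)$ has absolute value $\binom{2r}{r}4^{-r}\ge1/\sqrt{2k}$. This is the top Fourier coefficient of the majority function.

In block $l$, select the first starred coordinate $i$, if there is one. Use the weights $\pm(2k)^l\mathbf 1_{A_i}$ on that block, choosing the sign so that the sign of the score correlates positively with $\omega_i\chi_i$. If there is no star, put weight $(2k)^l$ on one feature of the block. Call the resulting linear scorer $s^*$. It ranks the positively scored halves of blocks $B,\dots,1$ first, followed by the negatively scored halves of blocks $1,\dots,B$.

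For this scorer, put $\bar c(u)=\mathbb E\,\mathsf U(f_uy)$. Only the selected terms $\alpha\omega_i\chi_i$ of (12) contribute, because the unselected signs and the masks $V_0$ are independent of $s^*$ and of the stars. In particular, $\bar c$ is $\alpha$-Lipschitz.

Each block contains a star with probability at least $1/2$. Thus, at multiples of $1/(2B)$,
$$
\bar c(u)=\kappa\min(u,1-u),\qquad\text{where}\quad\frac{\alpha}{2\sqrt{2k}}\le\kappa\le\alpha .
$$
At other values of $u$, the two sides differ by at most $\alpha\min(2u,1/B)$. By (13) and the Lipschitz bounds, also $|\mathbb Ec_{s^*}(u)-\bar c(u)|\le\min(2u,\epsilon^2)$. The left inequality of (14) now gives
$$
\mathbb E\operatorname{AUPRC}(s^*)-\tfrac12
\ge\frac{\kappa\ln2}{2}-\alpha\frac{1+\ln(2B)}{2B}-\epsilon
\ge\frac{\alpha}{25\sqrt\beta}. \tag{15}
$$

**A short protocol finds little correlation.** Fix the protocol's seed and the signs $\omega$. The protocol is now a deterministic protocol on the ladder inputs. Fix $u$, and let $f_u$ be the function associated with the output $\hat s$.

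Put $\hat f_i=B\,\mathsf U(f_u\chi_i)$. These numbers are determined by $\Pi$. By Bessel's inequality, their squares sum to at most $1$ in each block. By (12),
$$
|\mathsf U(f_uy)|\le\frac\alpha B\sum_i\mathbf 1\{D_{J,i}=\star\}|\hat f_i|
+\frac{\alpha}{BM}\Bigl|\sum_i\omega_i\hat f_i(V_{0,i}^--V_{0,i}^+)\Bigr|. \tag{16}
$$

There are at most $2^C$ possible vectors $\hat f$. For each fixed vector, the last sum is sub-Gaussian with variance proxy $B/2$. The expected maximum of its absolute value over these vectors is at most $\sqrt{B(C+1)}$. So the second term of (16) has expectation at most $(\alpha/M)\sqrt{(C+1)/B}$.

The expectation of the first term is $\alpha$ times the average over $i$ of $\mathbb E[\,|\hat f_i|\mid D_{J,i}=\star]$. Since $|\hat f_i|\le1$, Lemma 1 lets us replace this conditioning by $\{t_i=J,\ D_{J,i}=0\}$, at an average cost of $75JM\sqrt{C/(BK)}$. The new event has probability at least $\rho_J/8$. By Cauchy–Schwarz,
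$$
\frac1{BK}\sum_i\mathbb E\bigl[\,|\hat f_i|\bigm|t_i=J,\ D_{J,i}=0\bigr]
\le\Bigl(\frac8{\rho_JBK}\sum_i\mathbb E\hat f_i^2\Bigr)^{1/2}\le\sqrt{8\epsilon}.
$$

Put
$$
\zeta=\epsilon^{J/(J+1)}\sqrt{(C+1)/B}.
$$
We have $1/M\le\epsilon^{J/(J+1)}$ and $\epsilon L\le2\epsilon^{J/(J+1)}$. By (11), $75JM\sqrt{C/(BK)}=O(\beta^{7/2}\zeta)$. Averaging over the seed and the signs, and using (13), we obtain for every $u$
$$
\mathbb E|c_{\hat s}(u)|\le\epsilon^2+\alpha\sqrt{8\epsilon}+O(\alpha\beta^{7/2}\zeta). \tag{17}
$$
Use $|c_{\hat s}(u)|\le u$ for $u\le\epsilon$, and use (17) for $u>\epsilon$. This gives
$$
\mathbb E\int_0^1\frac{|c_{\hat s}(u)|}{u}\,du\le2\epsilon+O(\alpha\beta^{9/2}\zeta). \tag{18}
$$

**Conclusion.** The integral in (18) is nonnegative, and the protocol succeeds with probability at least $2/3$ on every input. By (14), (15) and (18),
$$
\frac23\Bigl(\frac{\alpha}{25\sqrt\beta}-\epsilon\Bigr)\le2\epsilon+O(\alpha\beta^{9/2}\zeta).
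$$
Since $\epsilon=\alpha/\beta$, this forces $\zeta=\Omega(\beta^{-5})$. With $B\ge p/(8\beta)$, we get
$$
C+1=\Omega\bigl(p\,\beta^{-11}\epsilon^{-2J/(J+1)}\bigr).
$$
The right side tends to infinity as $\epsilon\to0$, uniformly in $p$ and $J$, so the same bound holds for $C$.

**The other metrics.** By (13), the accuracy of a set $A$ is $\frac12+\mathsf U(\mathbf 1_A\tilde y)$, and $\operatorname{AUROC}(s)=\frac12+2\int_0^1c_s(u)\,du$. The estimates for $\bar c$ show that the set $\{s^*>0\}$ and the scorer $s^*$, respectively, exceed $1/2$ by $\Omega(\alpha/\sqrt\beta)$ in expectation. The proof of (17) applies to any $[0,1]$-valued function determined by the seed and the transcript. The same conclusion follows. ∎

## C Proof of the SIEVE Guarantee

### C.1 Proofs of the Intermediate Lemmas

**Lemma 4 (Filter).** In Step 2, $\lambda_0Q(R_t)\le20g$ for every $t$. With probability at least $1-3\delta$,
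$$
v_\lambda\bigl((1-\bar R)h\bigr)\le3\gamma\qquad\text{for all }h\in\mathcal H\text{ and }\lambda\ge\lambda_0 .
$$

*Proof.* The set $R_t$ is the union of the $Z_{t,i}$ with $i<i_t$, which gives the first claim.

Let $\mathbb E_t$ denote expectation given the draws before step $t$. That step multiplies the expected total weight by at most
$$
1+\tfrac14\,2^{-i_t}-\tfrac12\,2^{-i_t-1}=1
$$
if $i_t<g$, and by at most $1+\gamma/4$ otherwise. By Markov's inequality, with probability at least $1-\delta$ every $h$ has $\ln w_{T+1}(h)\le d'+\gamma T/4$. For $X,Y\in\{0,1\}$ we have $\ln(1+X/4-Y/2)\ge X/5-Y$. Hence
$$
\sum_tX_t(h)\le5\sum_tY_t(h)+5d'+\tfrac54\gamma T.
$$

Next, $\mathbb E_te^{-X_t}\le e^{-\mathbb E_tX_t/2}$ and $\mathbb E_te^{Y_t}\le e^{2\mathbb E_tY_t}$. Apply Markov's inequality to the two resulting supermartingales and take a union bound. With probability at least $1-2\delta$, every $h$ satisfies
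$$
\sum_t\mathbb E_tX_t\le2\sum_tX_t+2d',\qquad\sum_tY_t\le2\sum_t\mathbb E_tY_t+d'.
$$
Finally, $\mathbb E_tX_t=P(h\setminus R_t)$ and $\mathbb E_tY_t\le\lambda_0Q(h\setminus R_t)/20$. Combining these bounds gives
$$
\sum_tv_{\lambda_0}(h\setminus R_t)\le22d'+\tfrac52\gamma T\le3\gamma T.
$$
Increasing the cost can only decrease the left side. ∎

**Lemma 5 (Merge).** After Step 4, the sets $S_\lambda$ decrease with $\lambda$, and $v_\lambda(S_\lambda)\ge v_\lambda(B_\lambda)$.

*Proof.* In the first branch, $S_{\lambda'}$ gains a set of nonnegative $v_{\lambda'}$-value. In the second, $B$ loses a set of negative $v_{\lambda'}$-value, whose $v_\lambda$-value is also negative. So no set loses value at its own cost.

After either branch, $B\subseteq S_{\lambda'}$, and $B$ only shrinks afterward. Whenever $B$ is added to a set, it is therefore already contained in all sets of smaller cost. This preserves the nesting. ∎

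**Lemma 6 (Curve).** Suppose the nested sets satisfy $v_\lambda(S_\lambda)\ge\mathrm{OPT}_\lambda-4\gamma$ at every cost used by SIEVE. Then (3) holds.

*Proof.* Put $r'=r+5\gamma$. Every point on the curve of $s$ is a convex combination of points $(P(h),Q(h))$ with $h\in\mathcal H$. Thus $\mathrm{OPT}_\lambda\ge r'-\lambda\phi_s(r')$ for all $\lambda$. The point $(r,\phi_{\hat s}(r))$ lies on one of three kinds of segment.

*Between $\emptyset$ and the set of largest cost.* That cost is at least $1/\gamma$, and the set has value at least $-4\gamma$. Hence $\phi_{\hat s}(r)\le(1+4\gamma)\gamma\le5\gamma$, and $\operatorname{prec}_{\hat s}(r)\ge r/r'=1-5\gamma/r'$.

*Between the sets of consecutive costs $\lambda<\lambda'\le(1+\gamma)\lambda$.* Both sets have $v_\lambda$-value at least $\mathrm{OPT}_{\lambda'}-4\gamma$. Therefore
$$
r-\lambda\phi_{\hat s}(r)\ge r'-\lambda'\phi_s(r')-4\gamma .
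$$
This gives $\phi_{\hat s}(r)\le(1+\gamma)\phi_s(r')$, and so $\operatorname{prec}_{\hat s}(r)\ge\frac{r}{(1+\gamma)r'}\operatorname{prec}_s(r')$.

*Between the set of smallest cost $\gamma^2$ and $\mathcal Z$.* Here $r\ge P(S_{\gamma^2})\ge r'-\gamma^2\phi_s(r')-4\gamma$. Hence $\phi_s(r')\ge1/\gamma$ and $\operatorname{prec}_s(r')\le\gamma$.

Each case implies (3). ∎

### C.2 Proof of Theorem 2

Fix $\lambda_0$ and a cost $\lambda\in[\lambda_0,2\lambda_0)$. By Lemma 4, $P(\bar R)\le1$ and $\lambda Q(\bar R)\le40g$. Both totals are known from a count. By Hoeffding's inequality, with probability at least $1-\delta$ the sample in Step 3 estimates $v_\lambda(\bar Rh)$ within $\gamma/2$, simultaneously for all $h$ and all such $\lambda$. On this event and the event of Lemma 4,
$$
v_\lambda(B_\lambda)\ge v_\lambda(\bar Rh_\lambda)\ge\max_hv_\lambda(\bar Rh)-\gamma\ge\mathrm{OPT}_\lambda-4\gamma .
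$$
There are $3g+1$ values of $\lambda_0$, so the total failure probability is at most $4\delta(3g+1)=1/3$. Lemmas 5 and 6 now give (3). Integrating (3) over $r$ shows that
$$
\operatorname{AUPRC}(s)-\operatorname{AUPRC}(\hat s)\le6\gamma+5\gamma\ln\frac1{5\gamma}\le5\gamma\ln\frac1\gamma .
$$

It remains to count bits. Filtering uses $\tilde O(d/\gamma)$ counts and draws. Selection uses $\tilde O(d/\gamma^2)$ counts and draws. Merging uses $\tilde O(1/\gamma^2)$ counts. Every counted function takes values in $\{0,1/T,\dots,1\}$, so a count costs $\tilde O(1)$ bits per link and a draw costs $\tilde O(\ell)$. The total is $\tilde O(\ell d/\epsilon^2)$ bits per link. ∎
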